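\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\xa}{x_{\mathrm{alg}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-Optimal Differentially Private Network Routing\\ without Smoothness or Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A routing policy learned from past trips should not reveal any one of them. Tsao, Gopalakrishnan, Yang and Pavone showed that such a policy can be both private and asymptotically optimal. Their theorem needs a smooth, strongly convex objective, which total travel time is not, and its privacy error grows polynomially with the network.

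We give a polynomial-time private algorithm for total travel time itself, with arbitrary convex Lipschitz link costs. Consider $N$ days of data on a network with $n$ vertices, $m$ links and routes of at most $h$ links. Let $\nu$ be $\epsilon N$ times the largest daily number of requests for one origin-destination pair. Relative to the worst-case travel time, the excess cost is $\widetilde O(N^{-1/2}+(m/(n^2\nu))^{1/3}+h/\nu)$. Since $m\le n^2$, no term grows polynomially with $n$ or $m$. We prove that the cube root is necessary, and we determine the minimax rate up to logarithms for short routes under a mild condition on demand. For affine latencies, we also remove a factor $\sqrt m$ and all exponential constants from the earlier bound on the distance to the optimal policy.
\end{abstract}

\section{Introduction}

Good routing decisions depend on knowing where people travel. An operator usually learns this from records of earlier trips, and a published routing plan can expose those records. Differential privacy \cite{DMNS06} limits the exposure. The question is how much travel time it costs.

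Tsao, Gopalakrishnan, Yang and Pavone \cite{TGYP22} gave this question a precise form. The operator publishes a \emph{routing policy}, which is one unit flow for each origin-destination pair. The policy is learned from $N$ daily demand matrices, each covering $T$ minutes, and must hide any single request. Their main theorem gives an $(\epsilon,\delta)$-private policy with
\begin{equation}\label{eq:old}
\E\|\xa-x^*\|_2\le \frac{KC\,e^{\pi^2\beta^2/(12\alpha^2)}}{\alpha\sqrt N}
+\frac{n\sqrt m}{N}\left(\frac{\beta\,e^{\pi^2\beta^2/(12\alpha^2)}}{\alpha\min(1,2\alpha)}+\frac{C\sqrt{2\ln(1.25/\delta)}}{\epsilon\alpha T}\right).
\end{equation}
Here the objective is $\alpha$-strongly convex and $\beta$-smooth, $K^2$ bounds the second moment of its gradient, and $C$ bounds the derivative of that gradient in one demand entry.

This guarantee has three limitations. Travel time depends on the $n^2m$ policy variables only through $m$ link loads, so strong convexity must come from a regularizer, and the bound deteriorates exponentially as the regularizer is removed. Link costs with kinks, such as a delay that begins at capacity, are excluded; \cite{TGYP22} leaves them open. Finally, the number of days needed grows polynomially with the network.

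\subsection{Statement of Contributions}

Let $\lambda$ bound each demand rate, $\Gamma$ the marginal cost of a link, and $h$ the number of links on a route. Put
\begin{equation}\label{eq:params}
W=n^2\lambda h\Gamma,\qquad \nu=\epsilon\lambda TN,\qquad \gamma=\Big(\frac{m}{n^2\nu}\Big)^{1/3}.
\end{equation}
Every policy has travel time at most $W$. Without privacy, the optimal excess travel time is $\widetilde\Theta(W/\sqrt N)$. The table shows the additional cost of privacy for convex Lipschitz link costs, in units of $W$ and up to logarithms.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|}\hline
Private convex optimization in $\ell_1$ geometry \cite{AFKT21} & $n\sqrt m/(\epsilon N)$\\
Exponential mechanism \cite{BST14}, calibrated to one request & $m/\nu$\\
Laplace noise on the data \cite{DMNS06} & $\big(\sqrt{m/(n^2h)}+N^{-1/2}\big)/(\epsilon\lambda T)$\\ \hline
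Algorithm~\ref{alg} & $\gamma+h/\nu$\\ \hline
\end{tabular}
\end{center}

\noindent The middle two rows are worked out in Lemma~\ref{lem:base}. On a dense network with short routes and $\epsilon\lambda T=1$, the first three rows are trivial until $N$ is of order $n^2$. The last row is $O(N^{-1/3})$ from the start. Our results are as follows.

\begin{enumerate}
\item Algorithm~\ref{alg} is private, runs in polynomial time and attains the last row, without smoothness or strong convexity (Theorems~\ref{thm:priv} and~\ref{thm:perf}).
\item The cube root is necessary (Theorem~\ref{thm:lower}). For short routes and $\lambda T\ge m/n$, we obtain the minimax rate up to logarithms for all $N$ and $\epsilon$. In particular, the average degree $m/n$ is the threshold on $\epsilon\lambda T$ above which privacy costs only logarithmic factors at every sample size (Corollary~\ref{cor}).
\item In the affine latency model of \cite{TGYP22}, a simpler mechanism improves \eqref{eq:old} in its own metric. The factor $n\sqrt m$ becomes $n$, and the exponential constants disappear (Theorem~\ref{thm:affine}).
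\end{enumerate}

\subsection{Related Work}

Optimal rates for private stochastic convex optimization are known when a whole sample, here a whole day, is protected \cite{BFTT19,FKT20,AFKT21}. For general nonsmooth losses they grow with the square root of the dimension. Perturbing an exact empirical minimizer \cite{CMS11} removes the exponential constants in \eqref{eq:old}, but not the factor $n\sqrt m$. Private Frank--Wolfe methods \cite{TTZ15,AFKT21} need smoothness and pay for the logarithm of the number of vertices of the feasible set, which here can be of order $n^2$ or more. Bassily, Guzm\'an and Menart \cite{BGM21} use smoothing to obtain nearly dimension-free rates for nonsmooth losses of a single linear form. Travel time involves $m$ coupled linear forms.

Protecting one request is a form of per-attribute privacy. Ghazi et al.\ \cite{GKMS23} study that notion for query release, histograms and halfspaces. Convex optimization with partly sensitive records is treated in \cite{GKK24}. Its bounds involve a power of the logarithm of the size of the sensitive domain, and for a demand matrix that logarithm is at least of order $n^2$. Jointly private flow computation \cite{HHRW16,RRUW15} routes one given set of users, with errors polynomial in $m$. A policy for random demand must also account for correlations between pairs.

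Algorithm~\ref{alg} borrows several ideas. Its update is logit dynamics \cite{Blume93}, or equivalently the exponential mechanism \cite{MT07}, and we analyze it like block-coordinate Frank--Wolfe \cite{LJSP13}. Its square-root counters resemble those of AdaGrad \cite{DHS11}. Charging privacy only for outcomes that occur goes back to Gupta et al.\ \cite{GLMRT10}; see also \cite{CL23}. The new ingredient is a smoothing rule under which these charges have a small sum of squares on every run, however the traffic concentrates. The lower bound applies a coupling form of Assouad's method \cite{ASZ21} to a new load-balancing instance.

\section{Model}

We use the model of \cite{TGYP22}. Appendix~\ref{app:not} collects the notation.

\subsection{Preliminaries}

We write $A\lesssim B$ if $A$ is at most an absolute constant times $B$. For a walk $\omega$, the vector $\chi_\omega$ counts how many times $\omega$ uses each link. Erasing the loops of $\omega$ gives a simple path $P$ with the same endpoints and $\chi_P\le\chi_\omega$.

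\subsection{Network and Demand}

\begin{definition}[Network]
The network is a directed graph $G=(V,E)$ without parallel links. It has $n\ge2$ vertices and at most $m$ links, where $m\le n^2$. Link $e$ has latency $f_e(y)\ge0$ at load $y$, and its \emph{cost} is $\phi_e(y)=yf_e(y)$.
\end{definition}

\begin{definition}[Demand]
A demand matrix $\Lambda$ gives the rate $\Lambda(i)\ge0$ of requests for each pair $i\in V\times V$ during a period of $T$ minutes. We treat it as a vector of length $n^2$. A data set is a sequence $L=(\Lambda_1,\dots,\Lambda_N)$. In accuracy statements, its members are independent draws from an unknown distribution $\cQ$.
\end{definition}

\subsection{Privacy Requirements}

\begin{definition}[Request-Level Differential Privacy]
Two data sets are \emph{adjacent} if they differ in one entry $\Lambda_t(i)$, by at most $1/T$. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-private if $\PP[\mathcal M(L)\in S]\le e^\epsilon\,\PP[\mathcal M(L')\in S]+\delta$ for all adjacent $L,L'$ and all events $S$.
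\end{definition}

The network and its latencies are public. Throughout, $\epsilon,\delta\in(0,1)$.

\section{Routing Policies and Travel Time}

\subsection{Minimum Travel Time with Stochastic Demand}

Fix an integer $1\le h\le n$. Let $\Omega_i$ be the set of walks of at most $h$ links that join pair $i$. A pair without such a walk is assumed to have no demand, and by convention its set contains only the empty walk. Note that $|\Omega_i|\le n^h$.

\begin{definition}[Routing Policy]
A policy is a collection $x=(x^i)_{i\in V\times V}$ in which each $x^i$ lies in $[0,1]^E\cap\operatorname{conv}\{\chi_\omega:\omega\in\Omega_i\}$. The set of policies is $\cX_h$. We write $x_e=(x^i_e)_i$, so the load on link $e$ is $\ip{\Lambda}{x_e}$.
\end{definition}

Every policy satisfies $\|x\|_2^2\le\|x\|_1\le n^2h$. For $\alpha\ge0$, define
\[
F(x,\Lambda)=\sum_{e}\phi_e(\ip{\Lambda}{x_e})+\frac\alpha2\|x\|_2^2,\qquad
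\bar F(x)=\E_{\Lambda\sim\cQ}F(x,\Lambda),\qquad
\hat F(x)=\frac1N\sum_{t}F(x,\Lambda_t).
\]
Our main interest is $\alpha=0$, where $F$ is total travel time. We allow $\alpha>0$ in order to include the regularized objective of \cite{TGYP22}. Let $x^*$ and $\hat x$ minimize $\bar F$ and $\hat F$ over $\cX_h$. The \emph{excess cost} and \emph{empirical excess cost} of an algorithm are
\[
\cE=\E\,\bar F(\xa)-\bar F(x^*),\qquad \hat\cE=\E\big[\hat F(\xa)-\hat F(\hat x)\big].
\]

\subsection{Assumptions on Demand and Link Costs}

\begin{assumption}[Bounded Demand]\label{as:dem}
All demand entries lie in $[0,\lambda]$, and $\lambda T$ is a positive integer.
\end{assumption}

\begin{assumption}[Convex Lipschitz Link Costs]\label{as:cost}
Each $\phi_e$ is convex and $\Gamma$-Lipschitz on $[0,n^2\lambda]$.
\end{assumption}

Both assumptions hold from now on. Enlarging $\Gamma$ if necessary, we also take $a:=\alpha/(\lambda\Gamma)\le1$. Since $\phi_e\ge0=\phi_e(0)$, each $\phi_e$ is nondecreasing. We extend it to $\mathbb R$ by zero on the left and with slope $\Gamma$ on the right. The extension is convex, nondecreasing and $\Gamma$-Lipschitz.

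\begin{remark}[Scope]
Removing a cycle from a flow never increases $F$. Hence for $h=n-1$, the policy $x^*$ is optimal among all unit network flows, which is the benchmark of \cite{TGYP22}. Assumption~\ref{as:cost} covers polynomial latencies with nonnegative coefficients, as well as piecewise linear convex costs.
\end{remark}

\section{Private Optimization of Routing Policies}

Algorithm~\ref{alg} stores $s$ paths for each pair and repeatedly resamples one of them, favoring cheap routes. The price of a link is the slope of its cost over a window. The window widens each time the link is sampled. With $W,\nu,\gamma$ as in \eqref{eq:params}, the parameters are
\[
\ell=\Big\lceil\ln\frac{4n^2\lambda TN}{\delta}\Big\rceil,\quad
s=\Big\lceil\max\Big\{\frac{\gamma\nu}{h},\sqrt{\frac{a\nu}{h}}\Big\}\Big\rceil,\quad
R=n^2s\ell,\quad
\theta=\frac{\epsilon NT}{20\,sh\Gamma\ell^2}.
\]
The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\ell$.

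\begin{theorem}[Privacy Guarantee for Algorithm~\ref{alg}]\label{thm:priv}
Algorithm~\ref{alg} is $(\epsilon,\delta)$-private at the request level.
\end{theorem}

\begin{theorem}[Performance Guarantee for Algorithm~\ref{alg}]\label{thm:perf}
For every network and every $\cQ$, Algorithm~\ref{alg} has
\[
\cE\lesssim W\sqrt{\frac{\ln n}{N}}+\ell^3\,W\left(\Big(\frac{m}{n^2\nu}\Big)^{1/3}+\frac h\nu+\sqrt{\frac{ah}{\nu}}\right).
\]
The last term vanishes for total travel time. If $\alpha>0$, then also $\E\|\xa-x^*\|_2^2\le2\cE/\alpha$.
\end{theorem}

The proofs are in Appendices~\ref{app:priv} and~\ref{app:perf}.

\begin{algorithm}[h]
\caption{Private Path Resampling with Growing Windows}\label{alg}
For each pair $i$, choose simple paths $P_{i,1},\dots,P_{i,s}\in\Omega_i$ without using the data\;
Maintain $x^i=\frac1s\sum_j\chi_{P_{i,j}}$ throughout\;
$u_e\leftarrow h+\sum_{i,j}\chi_{P_{i,j}}(e)$ for each link $e$\;
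\For{$\tau=1,\dots,R$}{
Draw a slot $(i,j)$ uniformly from the $n^2s$ slots\;
$w_e\leftarrow\lambda\sqrt{u_e}/s$ and $y_{t,e}\leftarrow\ip{\Lambda_t}{x_e}$ for all $t,e$\;
$p_{t,e}\leftarrow\big(\phi_e(y_{t,e})-\phi_e(y_{t,e}-w_e)\big)/w_e$ for all $t,e$\;
$g_e\leftarrow\frac1N\sum_t\Lambda_t(i)\,p_{t,e}+\alpha x^i_e$ for all $e$\;
Draw $\omega\in\Omega_i$ with probability proportional to $\exp(-\theta\ip{g}{\chi_\omega})$\;
Replace $P_{i,j}$ by the loop erasure of $\omega$, and set $u\leftarrow u+\chi_\omega$\;
}
\Return $\xa=x$\;
\end{algorithm}

The walk $\omega$ can be drawn exactly by dynamic programming over the current vertex and the remaining length. One step therefore takes $O((N+h)(m+n))$ arithmetic operations and latency evaluations. Since $s\le\lambda TN$, the running time is polynomial in $n$, $N$ and $\lambda T$.

The next theorem shows that the exponent $1/3$ is inherent in the problem.

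\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\alpha=0$, $16\le n\le m\le n^2$, $5\le h\le n$ and $\delta\le\epsilon$. There is a network with $n$ vertices and at most $m$ links, satisfying Assumption~\ref{as:cost}, on which every $(\epsilon,\delta)$-private algorithm has, for some $\cQ$,
\[
\cE\gtrsim W\min\Big\{1,\frac1{\sqrt N}+\frac1\nu\Big\}+\frac{W}{h\ln n}\min\Big\{1,\ \gamma,\ \frac m\nu,\ \frac{(n\lambda T)^2}{m\nu}\Big\}.
\]
All request counts under $\cQ$ are integers, and no path in the network has more than $h$ links.
\end{theorem}

Let $\cE^*$ be the smallest worst-case excess cost of an $(\epsilon,\delta)$-private algorithm. The worst case is over networks, link costs and distributions with the given parameters.

\begin{corollary}[Minimax Rate]\label{cor}
Under the hypotheses of Theorem~\ref{thm:lower}, put
\[
\mathcal R=W\min\Big\{1,\ \frac1{\sqrt N}+\frac1\nu+\min\Big\{\Big(\frac m{n^2\nu}\Big)^{1/3},\frac m\nu\Big\}\Big\}.
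\]
\begin{enumerate}
\item[(a)] If $h=\widetilde O(1)$, and either $\lambda T\ge m/n$ or $\epsilon N\le(n^2\lambda T/m)^2$, then $\cE^*=\widetilde\Theta(\mathcal R)$.
\item[(b)] If $\epsilon\lambda T\ge1$, then $\cE^*=\widetilde O(\mathcal R)$ for every $h$.
\item[(c)] If $\epsilon\lambda T\ge m/n$, then $\cE^*=\widetilde\Theta(W/\sqrt N)$ for every $h$ and $N$.
\end{enumerate}
\end{corollary}

The threshold in (c) is sharp up to logarithms. Suppose $\epsilon\lambda T<m/n\le\lambda T$, and take $h=5$ and $N=\lceil mn/(\epsilon\lambda T)\rceil$. By (a), $\cE^*$ then exceeds $W/\sqrt N$ by a factor $\widetilde\Theta(\sqrt{m/(n\epsilon\lambda T)})$.

Affine latencies are an easier case, because the data enter only through two moments. Perturbing moments is a standard method \cite{DTTZ14}. Calibrated to one request, it gives a bound that can be compared directly with \eqref{eq:old}.

\begin{theorem}[Affine Latencies]\label{thm:affine}
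Let $f_e(y)=q_ey+c_e$ with $q_e,c_e\ge0$. There is an $(\epsilon,\delta)$-private algorithm that solves one convex quadratic program and has
\[
\cE\lesssim W\Big(\sqrt{\frac{\ln n}N}+\frac{\sqrt{\ln(1.25/\delta)}}\nu\Big).
\]
If $\alpha>0$ and $\E\|\nabla F(x^*,\Lambda)\|_2^2\le K^2$, it also satisfies
\[
\E\|\xa-x^*\|_2\le\frac{K}{\alpha\sqrt N}+\frac{16\,nC\sqrt{\ln(1.25/\delta)}}{\epsilon\alpha TN}.
\]
Here $C=2\lambda(\max_eq_e)\sqrt m\,n(n+1)+\|c\|_2$ is the constant that \cite{TGYP22} derives for this model.
\end{theorem}

Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:low}. Corollary~\ref{cor} and Theorem~\ref{thm:affine} are proved in Appendix~\ref{app:rest}.

\subsection{Discussion}

We explain informally where the rate comes from. A request influences the algorithm in two ways. It changes the weight of its day when its own pair is updated, which happens in only about $s\ell$ steps. It also changes that day's prices along its routes, and every pair sees those prices. Standard composition would charge for this second effect in all $R$ steps, which would bring in a factor $n$.

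Our accounting charges for a link only when the sampled walk uses it. This alone is not enough, because one busy link may appear in almost every walk. The growing window handles such links. After a link has been sampled $u$ times, the sensitivity of its price has fallen like $1/\sqrt u$. The squared charges for that link then form a harmonic series.

Wide windows bias the objective. However, the counters sum to $O(Rh)$, so by concavity the total bias is small. It is of the same order as the error from using only $s$ paths per pair. In units of $W$ and up to logarithms, these two errors are $\sqrt{m/(n^2hs)}$, and the sampling error is $sh/\nu$. Balancing them gives $\gamma$.

\begin{remark}[Users with Several Trips]
Suppose one user contributes up to $U$ requests, on any days and pairs. Pass from $L$ to $L'$ one request at a time, and apply the triangle inequality in \eqref{eq:rss} below. This shows that Algorithm~\ref{alg}, run with $\epsilon/U$ in place of $\epsilon$, is $(\epsilon,\delta)$-private for whole users. Theorem~\ref{thm:perf} then holds with $\nu/U$ in place of $\nu$.
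\end{remark}

\section{Conclusions}

Total travel time can be minimized privately and efficiently without smoothness or regularization. For short routes, the number of days needed for a given fraction of $W$ grows only polylogarithmically with the network, and the cost of privacy follows a cube-root law over a wide range.

Two gaps remain. We have not determined how the privacy term depends on $h$ when routes are long. Our bounds also need not match when both $\lambda T<m/n$ and $\epsilon N>(n^2\lambda T/m)^2$. In addition, all of our upper bounds use the link structure of the objective, and we have not optimized the logarithmic factors or tested the algorithm on data.

\begin{thebibliography}{99}\small
\bibitem{ASZ21} J.~Acharya, Z.~Sun, H.~Zhang. Differentially private Assouad, Fano, and Le Cam. ALT 2021.
\bibitem{AFKT21} H.~Asi, V.~Feldman, T.~Koren, K.~Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. arXiv:2103.01516.
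\bibitem{BFTT19} R.~Bassily, V.~Feldman, K.~Talwar, A.~Thakurta. Private stochastic convex optimization with optimal rates. arXiv:1908.09970.
\bibitem{BGM21} R.~Bassily, C.~Guzm\'an, M.~Menart. Differentially private stochastic optimization: new results in convex and non-convex settings. arXiv:2107.05585.
\bibitem{BST14} R.~Bassily, A.~Smith, A.~Thakurta. Differentially private empirical risk minimization: efficient algorithms and tight error bounds. arXiv:1405.7085.
\bibitem{Blume93} L.~Blume. The statistical mechanics of strategic interaction. Games and Economic Behavior, 1993.
\bibitem{CMS11} K.~Chaudhuri, C.~Monteleoni, A.~Sarwate. Differentially private empirical risk minimization. JMLR, 2011.
\bibitem{CL23} E.~Cohen, X.~Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS 2023.
\bibitem{DHS11} J.~Duchi, E.~Hazan, Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.
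\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, A.~Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
\bibitem{DR14} C.~Dwork, A.~Roth. The Algorithmic Foundations of Differential Privacy. 2014.
\bibitem{DTTZ14} C.~Dwork, K.~Talwar, A.~Thakurta, L.~Zhang. Analyze Gauss: optimal bounds for privacy-preserving principal component analysis. STOC 2014.
\bibitem{FKT20} V.~Feldman, T.~Koren, K.~Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC 2020.
\bibitem{GKK24} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, R.~Meka, C.~Zhang. On convex optimization with semi-sensitive features. arXiv:2406.19040.
\bibitem{GKMS23} B.~Ghazi, R.~Kumar, P.~Manurangsi, T.~Steinke. Algorithms with more granular differential privacy guarantees. arXiv:2209.04053.
\bibitem{GLMRT10} A.~Gupta, K.~Ligett, F.~McSherry, A.~Roth, K.~Talwar. Differentially private combinatorial optimization. SODA 2010.
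\bibitem{HHRW16} J.~Hsu, Z.~Huang, A.~Roth, Z.~S.~Wu. Jointly private convex programming. arXiv:1411.0998.
\bibitem{LJSP13} S.~Lacoste-Julien, M.~Jaggi, M.~Schmidt, P.~Pletscher. Block-coordinate Frank--Wolfe optimization for structural SVMs. ICML 2013.
\bibitem{LT91} M.~Ledoux, M.~Talagrand. Probability in Banach Spaces. Springer, 1991.
\bibitem{MT07} F.~McSherry, K.~Talwar. Mechanism design via differential privacy. FOCS 2007.
\bibitem{RRUW15} R.~Rogers, A.~Roth, J.~Ullman, Z.~S.~Wu. Inducing approximately optimal flow using truthful mediators. arXiv:1502.04019.
\bibitem{TTZ15} K.~Talwar, A.~Thakurta, L.~Zhang. Nearly optimal private LASSO. NeurIPS 2015.
\bibitem{TGYP22} M.~Tsao, K.~Gopalakrishnan, K.~Yang, M.~Pavone. Differentially private stochastic convex optimization for network routing applications. arXiv:2210.14489.
\end{thebibliography}

\appendix

\section{Notation}\label{app:not}

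\begin{center}
\begin{tabular}{|l|l|}\hline
$n,\ m,\ h$ & Number of vertices; bounds on the number of links and on route length\\
$N,\ T$ & Number of days; minutes observed per day\\
$\lambda,\ \Gamma$ & Bounds on a demand rate and on the slope of a link cost\\
$\alpha,\ a$ & Regularization weight; $a=\alpha/(\lambda\Gamma)$\\
$W,\ \nu,\ \gamma$ & $n^2\lambda h\Gamma$,\quad $\epsilon\lambda TN$,\quad $(m/(n^2\nu))^{1/3}$\\
$s,\ R,\ \theta,\ \ell$ & Paths per pair, steps, inverse temperature, logarithmic factor\\
$u_e,\ w_e$ & Counter and window of link $e$\\
$\cE,\ \hat\cE$ & Excess cost and empirical excess cost\\ \hline
\end{tabular}
\end{center}

\section{Privacy Analysis (Proof of Theorem~\ref{thm:priv})}\label{app:priv}

\subsection{Windows and Counters}

For $w>0$, let $\phi_e^w(y)=\int_0^1\phi_e(y-wv)\,dv$. This function is convex in $y$ and nonincreasing in $w$, and
\begin{equation}\label{eq:smooth}
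\phi_e-\frac{\Gamma w}2\le\phi_e^w\le\phi_e,\qquad
(\phi_e^w)'(y)=\frac{\phi_e(y)-\phi_e(y-w)}{w}\in[0,\Gamma].
\end{equation}
The derivative is $(\Gamma/w)$-Lipschitz, because $\phi_e'\in[0,\Gamma]$ almost everywhere.

Let $u_{\tau,e}$ be the counter before step $\tau$, and let $\bar u_e$ be its final value. Let $\chi_\tau$ be the count vector of the walk drawn at step $\tau$. We have $\ell\ge3$. Since $s\le\lambda TN$, we also have $n^2s\le e^\ell$, and hence $2R\le e^{2\ell}$.

\begin{lemma}\label{lem:count}
On every run, $\sum_e\bar u_e\le2Rh$, and each link satisfies
\[
\sum_\tau\frac{\chi_\tau(e)}{u_{\tau,e}}\le4\ell,\qquad \sum_\tau\frac{\chi_\tau(e)}{\sqrt{u_{\tau,e}}}\le3\sqrt{\bar u_e}.
\]
\end{lemma}

\begin{proof}
First, $\sum_e\bar u_e\le mh+n^2sh+Rh\le2Rh$. Next, a step raises a counter $u\ge h$ by some $\chi\le h$, so $\chi\le u$. It follows that
\[
\frac\chi u\le2\ln\frac{u+\chi}{u},\qquad \frac{\chi}{\sqrt u}\le3\big(\sqrt{u+\chi}-\sqrt u\big).
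\]
Both bounds telescope over the steps. Finally, $2\ln(\bar u_e/h)\le2\ln(2R)\le4\ell$.
\end{proof}

\subsection{Composition along the Realized Outcomes}

\begin{lemma}\label{lem:comp}
Let $\PP$ and $\PP'$ be two laws for a sequence $(\omega_1,\dots,\omega_R)$ from a finite product set. Suppose that, given any history, the conditional laws of $\omega_\tau$ satisfy $\PP'(\omega)\propto\PP(\omega)e^{-v_\tau(\omega)}$, where $v_\tau$ may depend on the history. Suppose also that $\sum_\tau v_\tau(\omega_\tau)^2\le\rho^2$ for every sequence, where $0<\rho\le1/4$. Then for every event $S$,
\[
\PP(S)\le e^\epsilon\,\PP'(S)+2e^{-\epsilon/(4\rho)}.
\]
\end{lemma}

\begin{proof}
Every prefix extends to a full sequence, so $|v_\tau|\le\rho$ everywhere. Let $\E_\tau$ denote expectation under $\PP$ given the history before step $\tau$. The log-likelihood ratio $\ln(\PP/\PP')$ is $Z=\sum_\tau Z_\tau$, where
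\[
Z_\tau=v_\tau+\ln\E_\tau e^{-v_\tau}\le v_\tau-\E_\tau v_\tau+\E_\tau v_\tau^2 .
\]
The inequality uses $e^{-v}\le1-v+v^2$ for $|v|\le1$.

For $|z|\le1/4$ we have $e^{z-3z^2}\le1+z-z^2$. To see this, apply $\ln(1+t)\ge t-t^2$, valid for $t\ge-1/2$, to $t=z-z^2$. Now put $b=1/(4\rho)\ge1$ and take $z=bv_\tau$. This gives
\[
\E_\tau e^{bv_\tau-3b^2v_\tau^2}\le\exp\big(b\,\E_\tau v_\tau-b^2\,\E_\tau v_\tau^2\big).
\]
Since $b\le b^2$, the two displays imply $\E_\tau e^{bZ_\tau-3b^2v_\tau^2}\le1$. Iterating over $\tau$ and using the bound on $\sum_\tau v_\tau^2$, we get $\E e^{bZ}\le e^{3b^2\rho^2}\le2$. By Markov's inequality, $\PP(Z>\epsilon)\le2e^{-b\epsilon}$. Also $\PP(S\cap\{Z\le\epsilon\})\le e^\epsilon\PP'(S)$, and the claim follows.
\end{proof}

\subsection{The Influence of One Request}

\begin{proof}[Proof of Theorem~\ref{thm:priv}]
The sequence of slots is independent of the data. The number of steps that select a given pair is binomial with mean $s\ell$. By the Chernoff bound, it exceeds $3s\ell$ with probability at most $e^{-s\ell}$. So, except with probability $n^2e^{-\ell}\le\delta/4$, no pair is selected more than $3s\ell$ times. Fix a slot sequence with this property. The output is then a function of the sampled walks.

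Let $L$ and $L'$ differ in the entry $\Lambda_{t_0}(i_0)$. Fix any sequence of walks. It determines the same policies, counters and windows under both data sets. At each step, only the loads of day $t_0$ differ, and the load on $e$ differs by at most $x^{i_0}_e/T$. Hence $|p_{t_0,e}-p'_{t_0,e}|\le\Gamma x_e^{i_0}/(Tw_e)$. Since prices lie in $[0,\Gamma]$ and demands in $[0,\lambda]$, a step $\tau$ that selects pair $i_\tau$ has
\[
|g'_e-g_e|\le\frac{\Gamma}{NT}\Big(\mathbf 1[i_\tau=i_0]+\frac{s\,x^{i_0}_e}{\sqrt{u_{\tau,e}}}\Big).
\]
Put $v_\tau(\omega)=\theta\ip{g'-g}{\chi_\omega}$. Then $|v_\tau(\omega_\tau)|\le\frac{\theta\Gamma}{NT}(A_\tau+B_\tau)$, where
\[
A_\tau=h\,\mathbf 1[i_\tau=i_0],\qquad B_\tau=s\sum_e\frac{\chi_\tau(e)\,x_e^{i_0}}{\sqrt{u_{\tau,e}}} .
\]
The first part satisfies $\sum_\tau A_\tau^2\le3s\ell h^2\le(sh\ell)^2$.

For the second part, let $\bar x_e\le1$ be the largest value of $x_e^{i_0}$ during the run. At most $s+3s\ell$ paths ever occupy the slots of $i_0$, and each has weight $1/s$. Thus $\sum_e\bar x_e\le4h\ell$. By Cauchy--Schwarz, $\|\chi_\tau\|_1\le h$ and Lemma~\ref{lem:count},
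\[
\sum_\tau B_\tau^2\le s^2h\sum_e\bar x_e\sum_\tau\frac{\chi_\tau(e)}{u_{\tau,e}}\le16(sh\ell)^2 .
\]
Therefore every sequence of walks satisfies
\begin{equation}\label{eq:rss}
\Big(\sum_\tau v_\tau(\omega_\tau)^2\Big)^{1/2}\le\frac{5\,\theta\Gamma sh\ell}{NT}=\frac{\epsilon}{4\ell}.
\end{equation}
Lemma~\ref{lem:comp} gives the privacy inequality with additive term $2e^{-\ell}\le\delta/2$. Averaging over slot sequences adds at most $\delta/4$.
\end{proof}

\section{Performance Analysis (Proof of Theorem~\ref{thm:perf})}\label{app:perf}

\subsection{Bounding the Empirical Excess Cost}

Fix the data set, and define the potential
\[
\Phi(x,w)=\frac1N\sum_t\sum_e\phi_e^{w_e}(\ip{\Lambda_t}{x_e})+\frac\alpha2\|x\|_2^2 .
\]
It is convex in $x$, nonincreasing in each $w_e$, and at most $\hat F(x)$. The vector $g\ge0$ in Algorithm~\ref{alg} is its gradient in the block $x^i$.

Suppose step $\tau$ replaces the path $P^-$ by $P^+$ and moves the state from $(x,w)$ to $(x^+,w^+)$. Loads change only on $P^+\cup P^-$, each by at most $\lambda/s$. Windows do not shrink. The Lipschitz bound on $(\phi_e^w)'$ therefore gives
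\begin{equation}\label{eq:step}
\Phi(x^+,w^+)\le\Phi(x^+,w)\le\Phi(x,w)+\frac1s\ip{g}{\chi_{P^+}-\chi_{P^-}}+\frac{\alpha h}{s^2}+\kappa_\tau,
\end{equation}
where
\[
\kappa_\tau=\sum_{e\in P^+\cup P^-}\frac{\Gamma}{2w_e}\cdot\frac{\lambda^2}{s^2}=\frac{\Gamma\lambda}{2s}\sum_{e\in P^+\cup P^-}\frac1{\sqrt{u_{\tau,e}}}.
\]

The law of $\omega$ minimizes expected cost minus $1/\theta$ times entropy. Its expected cost thus exceeds the smallest cost in $\Omega_i$ by at most $\ln|\Omega_i|/\theta\le h\ell/\theta$. Loop erasure does not raise the cost, and $\hat x^i$ is a mixture of walks. So, given the state and the slot,
\[
\E\ip{g}{\chi_{P^+}}\le\ip{g}{\hat x^i}+h\ell/\theta .
\]
The average of $\chi_{P^-}$ over $j$ is $x^i$. Averaging also over $i$ and using convexity, we get, given the state,
\[
\E\ip{g}{\chi_{P^+}-\chi_{P^-}}\le\frac{\ip{\nabla_x\Phi(x,w)}{\hat x-x}}{n^2}+\frac{h\ell}\theta\le\frac{\hat F(\hat x)-\Phi(x,w)}{n^2}+\frac{h\ell}\theta .
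\]
Let $D_\tau$ be the expectation of $\Phi-\hat F(\hat x)$ after $\tau$ steps. By \eqref{eq:step},
\[
D_\tau\le\Big(1-\frac1{n^2s}\Big)D_{\tau-1}+\frac{h\ell}{s\theta}+\frac{\alpha h}{s^2}+\E\kappa_\tau .
\]
We have $D_0\le2W$, $\kappa_\tau\ge0$ and $R=n^2s\ell$. Unrolling the recursion gives
\begin{equation}\label{eq:DR}
D_R\le2We^{-\ell}+\frac{n^2h\ell}{\theta}+\frac{\alpha n^2h}{s}+\E\sum_\tau\kappa_\tau .
\end{equation}

We bound the last sum one link at a time. By Lemma~\ref{lem:count}, the terms $u_{\tau,e}^{-1/2}$ from inserted paths add up to at most $3\sqrt{\bar u_e}$. Each inserted path is removed at most once, at a time when the counters are no smaller. These removals add at most another $3\sqrt{\bar u_e}$. At most $u_{1,e}$ initial paths use $e$, so their removals add at most $\sqrt{u_{1,e}}$. Thus
\[
\sum_\tau\kappa_\tau\le\frac{7\Gamma\lambda}{2s}\sum_e\sqrt{\bar u_e}.
\]
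By \eqref{eq:smooth}, $\hat F(\xa)$ exceeds the final potential by at most $\frac{\Gamma\lambda}{2s}\sum_e\sqrt{\bar u_e}$. By Cauchy--Schwarz, $\sum_e\sqrt{\bar u_e}\le\sqrt{2mRh}$. Substituting these bounds and the value of $\theta$ into \eqref{eq:DR}, and using $2e^{-\ell}\le1/\nu$, we obtain
\[
\hat\cE\le W\Big(\frac{21\,\ell^3sh}{\nu}+6\sqrt{\frac{m\ell}{n^2hs}}+\frac as\Big).
\]
The choice of $s$ ensures that
\[
\frac{sh}\nu\le\frac h\nu+\gamma+\sqrt{\frac{ah}\nu},\qquad \frac{m}{n^2hs}\le\gamma^2,\qquad \frac as\le\sqrt{\frac{ah}\nu}.
\]
Hence
\begin{equation}\label{eq:emp}
\hat\cE\le28\,\ell^3W\Big(\gamma+\frac h\nu+\sqrt{\frac{ah}\nu}\Big).
\end{equation}

\subsection{Bounding the Sampling Error}

\begin{lemma}\label{lem:unif}
Let $Y_1,\dots,Y_N$ be i.i.d.\ in $[-b,b]^{n^2}$. Let each $\psi_e$ be $\Gamma$-Lipschitz with $\psi_e(0)=0$. Then
\[
\E\sup_{x\in\cX_h}\sum_e\Big|\frac1N\sum_t\psi_e(\ip{Y_t}{x_e})-\E\,\psi_e(\ip{Y_1}{x_e})\Big|\lesssim n^2hb\,\Gamma\sqrt{\frac{\ln n}{N}} .
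\]
\end{lemma}

\begin{proof}
For a link $e$ and a power of two $r\in[1,2n^3]$, let
\[
S_{e,r}=\frac1{rb\Gamma}\sup_{\|v\|_1\le r}\Big|\frac1N\sum_t\psi_e(\ip{Y_t}{v})-\E\,\psi_e(\ip{Y_1}{v})\Big| .
\]
Let $\xi_t$ be independent fair signs. Symmetrization costs a factor $2$. The contraction principle \cite[Theorem 4.12]{LT91} removes $\psi_e$ at the cost of a factor $2\Gamma$. Therefore
\[
\E S_{e,r}\le\frac4b\,\E\Big\|\frac1N\sum_t\xi_tY_t\Big\|_\infty\le4\sqrt{\frac{2\ln(2n^2)}N}.
\]
Changing one $Y_t$ changes $S_{e,r}$ by at most $2/N$. By McDiarmid's inequality, $\PP(S_{e,r}>\E S_{e,r}+z)\le e^{-Nz^2/2}$. There are $O(n^2\ln n)$ choices of $(e,r)$, so $\E\max_{e,r}S_{e,r}\lesssim\sqrt{\ln n/N}$.

Given $x$, choose for each link the smallest admissible $r_e\ge\|x_e\|_1$. Then $\sum_er_e\le m+2\|x\|_1\le3n^2h$. So the sum in the lemma is at most $3n^2hb\Gamma\max_{e,r}S_{e,r}$.
\end{proof}

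\subsection{Combining the Bounds}

We have $\E\hat F(\hat x)\le\E\hat F(x^*)=\bar F(x^*)$. By Lemma~\ref{lem:unif} with $\psi_e=\phi_e$, every algorithm therefore satisfies
\begin{equation}\label{eq:gen}
\cE\le\hat\cE+\E\sup_{x\in\cX_h}\big(\bar F(x)-\hat F(x)\big)\le\hat\cE+O\Big(W\sqrt{\frac{\ln n}N}\Big).
\end{equation}
Together with \eqref{eq:emp}, this proves the bound on $\cE$. The distance bound follows from strong convexity, which gives $\bar F(x)-\bar F(x^*)\ge\frac\alpha2\|x-x^*\|_2^2$ on $\cX_h$. \qed

\section{Lower Bound Analysis (Proof of Theorem~\ref{thm:lower})}\label{app:low}

Rescale so that $T=\Gamma=1$. Then $\lambda$ is an integer and demands count requests. We prove the two terms on separate networks. The network with the larger bound gives the theorem.

Privacy enters through one fact. The output laws on adjacent data sets have total variation distance at most $1-e^{-\epsilon}+\delta\le2\epsilon$. By the triangle inequality:
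\begin{quote}
$(\ast)$ If two random data sets with integer entries can be coupled to differ in $d$ requests on average, their output laws have total variation distance at most $2\epsilon d$.
\end{quote}

\subsection{The Network}

Let $q$ be the largest power of two with $q\le n/8$, and let $b\le q$ be a power of two. Put $J=q^2$ and $M=b^2$. The network has two hubs $v_{\rm in},v_{\rm out}$ and two vertex sets $A,B$ of size $b$.
\begin{itemize}
\item There are links from $v_{\rm in}$ to all of $A$, from all of $A$ to all of $B$, and from all of $B$ to $v_{\rm out}$. The $M$ links from $A$ to $B$ are the \emph{gates}. A \emph{bypass} link joins $v_{\rm in}$ to $v_{\rm out}$.
\item There are $q$ origins that feed $v_{\rm in}$, and $q$ destinations fed by $v_{\rm out}$. They form $J$ \emph{main pairs}. A main pair can use any gate or the bypass.
\item Each vertex of $A$ has $q/b$ origins of its own, and each vertex of $B$ has $q/b$ destinations of its own. So each gate has $J/M$ \emph{background pairs} whose only route crosses it.
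\end{itemize}
A gate has cost $(y-\kappa)_+$, with $\kappa$ chosen below. The bypass has cost $y/2$, and all other links are free. Only main and background pairs have demand. We add isolated vertices to reach $n$.

\subsection{The First Term}

Take $b=1$ and $\kappa=J\lambda$. Replace the gate, and also the bypass, by $h'=\lceil h/16\rceil$ copies in series. The network has at most $n$ vertices and $n$ links, and its paths have at most $h'+4\le h$ links.

Each day, draw a fair sign $\xi$. If $\xi=1$, every background pair has demand $\lambda$. Otherwise they have none. Let $z_i\in[0,1]$ be the share of main pair $i$ sent through the gates. The day's cost is
\[
\frac{h'}2\sum_{i\text{ main}}\Lambda(i)(1+\xi z_i).
\]
Fix $\pi\in(0,1]$ and hidden signs $\sigma_i$. Given $\xi$, let $\Lambda(i)=\lambda$ with probability $(1+\pi\sigma_i\xi)/2$, and let $\Lambda(i)=0$ otherwise. Up to a term that does not depend on the policy,
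\[
\bar F=\frac{h'\lambda\pi}4\sum_i\sigma_iz_i .
\]
Let each $\sigma_i$ be a fair sign. The optimal policy has $\E[\sigma_iz_i]=-1/2$. Suppose the output laws given $\sigma_i=1$ and $\sigma_i=-1$ are within total variation distance $1/2$. Then the algorithm has $\E[\sigma_iz_i]\ge-1/4$. If this holds for every $i$, the average excess cost is at least $Jh'\lambda\pi/16\gtrsim W\pi$.

We arrange this in two ways. First, make the signs independent, and make the main demands independent given $\xi$ and the signs. Flipping one sign changes $\pi\lambda N$ requests on average under the natural coupling. By $(\ast)$, we may take $\pi=\min\{1,1/(4\nu)\}$.

Second, make all signs equal, and make all main demands equal on each day. Take $\pi=1/(3\sqrt N)$. The two laws of one day have Kullback--Leibler divergence $\pi\ln\frac{1+\pi}{1-\pi}\le3\pi^2$. By Pinsker's inequality, the two laws of the data set are within total variation distance $\sqrt{1/6}<1/2$. This case does not use privacy.

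Together, the two cases give
\begin{equation}\label{eq:first}
\cE\gtrsim W\min\{1,N^{-1/2}+1/\nu\}.
\end{equation}

\subsection{The Second Term}

Here there are $r$ types of day. Each gate has a hidden bias on each type, and the main pairs can offset these biases only if the biases are known.

\medskip\noindent\textbf{Parameters.} Take the largest admissible $b$ with $b^2\le m/8$. The construction uses at most $6q+2\le n$ vertices and $6q+1+M\le m$ links, and its paths have at most five links. Also $n^2/256\le J\le n^2$ and $m/256\le M\le m$. Put
\[
\zeta=\sqrt{2\ln(4n^2)},\qquad Z=\frac{J\lambda}{4M\zeta},\qquad r^*=\min\big\{J/2,\ Z^2,\ (Z\epsilon N)^{2/3}\big\}.
\]
Direct substitution gives
\[
\frac{Mr^*}{\epsilon N}=J\lambda\min\Big\{\frac M{2\nu},\ \frac{J\lambda^2}{16\zeta^2M\nu},\ \Big(\frac M{16\zeta^2J\nu}\Big)^{1/3}\Big\}.
\]
So it suffices to prove $\cE\gtrsim\min\{n^2\lambda,\,Mr^*/(\epsilon N)\}$. If $r^*<1$, this quantity is at most $n^2\lambda\min\{1,1/\nu\}$, and \eqref{eq:first} applies. Otherwise, let $r$ be the largest power of two with $r\le r^*$, and set
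\[
\Delta=\lfloor Z/\sqrt r\rfloor,\qquad \pi=\frac{r}{16\,\epsilon N\Delta},\qquad \kappa=\frac{J\lambda}{4M}+\Delta .
\]
Since $r\le Z^2$, we have $\Delta\ge1$ and $\Delta\ge Z/(2\sqrt r)$. Since $r^{3/2}\le Z\epsilon N$, it follows that $\pi\le1/8$.

\medskip\noindent\textbf{Demand.} Let $H$ be an $r\times r$ Hadamard matrix, so $HH^\top=rI$. Split the main pairs into $2r$ equal groups, labelled $(j,+)$ and $(j,-)$ for $j\in[r]$. Draw independent fair hidden signs $\sigma_{k,e}$, one for each type $k\in[r]$ and gate $e$.

Each day has a uniformly random type $k$. Every pair in group $(j,\pm)$ then has demand $\lambda(1\pm H_{kj})/2$. Each gate $e$ independently draws a sign $\xi_e$ of mean $\pi\sigma_{k,e}$ and receives $\Delta(1+\xi_e)$ background requests. These are spread over its background pairs in a fixed way. This respects the demand bound, since $2\Delta\le J\lambda/M$.

Let $d_{k,e}(x)$ be the main load on gate $e$ for type $k$, minus $J\lambda/(4M)$. Every request crosses exactly one gate or the bypass, and $(y-\kappa)_+=\frac12(y-\kappa)+\frac12|y-\kappa|$. So, up to a term that does not depend on $x$,
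\begin{equation}\label{eq:lbcost}
\bar F(x)=\frac1{2r}\sum_{k,e}\E_{\xi_e}\big|d_{k,e}(x)+\Delta\xi_e\big| .
\end{equation}
Let $[d]$ denote $d$ clipped to $[-\Delta,\Delta]$. Checking the cases $d<-\Delta$, $|d|\le\Delta$ and $d>\Delta$ shows that
\begin{equation}\label{eq:clip}
\E_{\xi_e}|d+\Delta\xi_e|\ge\Delta+\pi\sigma_{k,e}[d],\qquad\text{with equality if }|d|\le\Delta .
\end{equation}

\medskip\noindent\textbf{A policy that knows the signs.} Given vectors $z_e\in[-1,1]^r$, let each pair in group $(j,\pm)$ send the share $(1\pm z_{e,j})/(2M)$ through gate $e$. These shares sum to at most one, and the remainder takes the bypass. Summing over the groups gives
\[
d_{k,e}=\frac{J\lambda}{4Mr}(Hz_e)_k .
\]
Write $\sigma_e=(\sigma_{k,e})_k$. By Hoeffding's inequality, $\|H^\top\sigma_e\|_\infty\le\zeta\sqrt r$ with probability at least $1-2re^{-\zeta^2/2}\ge1/2$. On this event, take
\[
z_e=-\frac{4M\Delta}{J\lambda}H^\top\sigma_e\in[-1,1]^r,
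\]
which gives $d_{k,e}=-\Delta\sigma_{k,e}$. Otherwise take $z_e=0$. By \eqref{eq:clip}, each summand of \eqref{eq:lbcost} is at most $\Delta-\pi\Delta/2$ on average over the signs.

\medskip\noindent\textbf{A private policy.} Flip one sign $\sigma_{k,e}$. The two data sets can be coupled so that each day differs with probability $\pi/r$, and then by $2\Delta$ requests. The expected difference is $2\Delta\pi N/r=1/(8\epsilon)$ requests. By $(\ast)$, the output laws are within total variation distance $1/4$. Hence
\[
\E\big[\sigma_{k,e}\,[d_{k,e}(\xa)]\big]\ge-\Delta/4 .
\]
By \eqref{eq:clip}, each summand of \eqref{eq:lbcost} is at least $\Delta-\pi\Delta/4$ on average.

There are $rM$ summands. The average excess cost is therefore at least
\[
\frac{M\pi\Delta}8=\frac{Mr}{128\,\epsilon N}\ge\frac{Mr^*}{256\,\epsilon N}.
\]
Some choice of signs attains at least this average. \qed

\section{Remaining Regimes (Proofs of Corollary~\ref{cor} and Theorem~\ref{thm:affine})}\label{app:rest}

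\subsection{Two Classical Mechanisms}

\begin{lemma}\label{lem:base}
There are $(\epsilon,0)$-private algorithms with
\[
\text{(i)}\quad\hat\cE\le\frac{2Wm}\nu,\qquad\qquad\text{(ii)}\quad\hat\cE\lesssim\frac W{\epsilon\lambda T}\Big(\sqrt{\frac m{n^2h}}+\frac{\ell^{3/2}}{\sqrt N}\Big).
\]
\end{lemma}

\begin{proof}
(i) One request changes $\hat F(x)$ by at most $h\Gamma/(NT)$. Let $\vartheta=\epsilon NT/(2h\Gamma)$. Sampling from $\cX_h$ with density proportional to $e^{-\vartheta\hat F}$ is then $(\epsilon,0)$-private \cite{MT07}. Let $d\le n^2m$ be the dimension of $\cX_h$; we may assume $d\ge1$. Along a ray from $\hat x$, the radius $r$ has density proportional to $r^{d-1}e^{-\vartheta\psi(r)}$, where $\psi=\hat F-\hat F(\hat x)$. Convexity gives $\psi(r)\le r\psi'(r)$. Integration by parts gives $\E[\vartheta r\psi'(r)]\le d$. Thus $\hat\cE\le d/\vartheta\le2Wm/\nu$.

(ii) Add independent Laplace noise $Z_t(i)$ of scale $b_0=1/(\epsilon T)$ to every entry, and minimize the resulting convex objective over $\cX_h$. This is $(\epsilon,0)$-private \cite{DMNS06}, and
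\[
\hat\cE\le2\Gamma\,\E\sup_{x\in\cX_h}\frac1N\sum_{t,e}|\ip{Z_t}{x_e}| .
\]
Write $Z=Z'+Z''$, where $Z'$ keeps the entries of absolute value at most $b_0\ell$. The entries of $Z'$ are independent and symmetric, so
\[
\sum_e\E|\ip{Z'_t}{x_e}|\le\sqrt2\,b_0\sum_e\|x_e\|_2\le\sqrt2\,b_0\,n\sqrt{mh}.
\]
By Lemma~\ref{lem:unif}, passing from this mean to the supremum of the empirical average adds $O(n^2hb_0\ell^{3/2}/\sqrt N)$. The contribution of $Z''$ is at most $h\,\E\|Z''_1\|_1=n^2hb_0(\ell+1)e^{-\ell}$, which is of smaller order. Multiplying by $2\Gamma$ proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Every policy has excess cost at most $W$. We choose among the algorithms using only public parameters, and apply \eqref{eq:gen}.

(a) The upper bound follows from Theorem~\ref{thm:perf} and Lemma~\ref{lem:base}(i). For the lower bound, consider the term $(n\lambda T)^2/(m\nu)$ in Theorem~\ref{thm:lower}. It is at least $m/\nu$ when $\lambda T\ge m/n$. It is at least $\gamma$ when $\epsilon N\le(n^2\lambda T/m)^2$. In either case it drops out of the minimum.

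(b) If $h/\nu\le\gamma$, Theorem~\ref{thm:perf} gives $\widetilde O(W(N^{-1/2}+\gamma))$. Otherwise $m/(n^2h)=\gamma^3\nu/h<\gamma^2$, and Lemma~\ref{lem:base}(ii) gives the same bound. Use Lemma~\ref{lem:base}(i) instead when $m/\nu<\gamma$.

(c) We have
\[
\min\{\gamma,m/\nu\}\le\gamma^{3/4}(m/\nu)^{1/4}=\sqrt{m/(n\nu)}\le N^{-1/2},
\]
and $1/\nu\le1/N$. Now apply (b) and \eqref{eq:first}.
\end{proof}

\subsection{Affine Latencies}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
Let $\mu=\frac1N\sum_t\Lambda_t$, $\Sigma=\frac1N\sum_t\Lambda_t\Lambda_t^\top$ and $\bar q=\max_eq_e$. Then
\[
\hat F(x)=\sum_e\big(q_e\,x_e^\top\Sigma x_e+c_e\ip{\mu}{x_e}\big)+\frac\alpha2\|x\|_2^2 .
\]
Since $\|\Lambda_t\|_2\le n\lambda$, one request changes $\Sigma$ by at most $2n\lambda/(NT)$ in Frobenius norm. So the pair $(\mu,\Sigma/(2n\lambda))$ has Euclidean sensitivity at most $\sqrt2/(NT)$. Add independent Gaussian noise to all of its entries, with standard deviation
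\[
\varsigma=\frac{2\sqrt{\ln(1.25/\delta)}}{\epsilon NT}.
\]
This is $(\epsilon,\delta)$-private \cite[Theorem A.1]{DR14}. Let $\tilde\mu$ be the noisy mean. Obtain $\tilde\Sigma$ by rescaling and symmetrizing the noisy matrix, and setting its negative eigenvalues to zero. Let $\tilde F$ be $\hat F$ with these moments. It is convex, and we output its minimizer over $\cX_h$.

Because $\Sigma\succeq0$, removing the negative eigenvalues at most doubles the error in operator norm. An $n^2\times n^2$ standard Gaussian matrix has expected operator norm at most $2n$. Hence
\[
\E\|\tilde\Sigma-\Sigma\|_{\rm op}\le8n^2\lambda\varsigma,\qquad \E\|\tilde\mu-\mu\|_2\le n\varsigma,\qquad \E\|\tilde\mu-\mu\|_1\le n^2\varsigma .
\]
Assumption~\ref{as:cost} gives $\Gamma\ge2q_en^2\lambda+c_e$ for every $e$. Therefore
\[
\hat\cE\le2\,\E\sup_{\cX_h}|\tilde F-\hat F|\le2n^2h\varsigma\big(8\bar qn^2\lambda+\max_ec_e\big)\le10\,n^2h\Gamma\varsigma .
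\]
With \eqref{eq:gen}, this proves the first claim.

Now let $\alpha>0$. Suppose $x_1,x_2$ minimize differentiable $\alpha$-strongly convex functions $F_1,F_2$ over the same convex set. Adding the two first-order optimality conditions gives
\[
\alpha\|x_1-x_2\|_2\le\|\nabla F_1(x_2)-\nabla F_2(x_2)\|_2 .
\]
Apply this to $(\hat F,\bar F)$. The right side is the norm of an average of $N$ independent centered vectors, so $\E\|\hat x-x^*\|_2\le K/(\alpha\sqrt N)$. Apply it also to $(\tilde F,\hat F)$, and use $\|\hat x\|_2\le n\sqrt m$. This gives
\[
\alpha\,\E\|\xa-\hat x\|_2\le2\bar q\cdot8n^2\lambda\varsigma\cdot n\sqrt m+n\varsigma\|c\|_2\le8nC\varsigma .
\]
The triangle inequality completes the proof.
\end{proof}

\end{document}
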